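# When Time-Varying Communication Makes On-Policy TD Learning Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of distributed temporal difference (TD) learning usually treat the communication graph as unrelated to the data. This paper allows the links to depend on the past. We study average-reward linear TD(0) with $K$ local updates per round, where each of $N$ agents observes its own trajectory of a common finite Markov chain.

Our main result is a dichotomy for every finite family of stochastic weight matrices with positive diagonals and strongly connected union. If the matrices share a stationary vector, the algorithm is mean-square bounded at small step sizes under every switching rule. If they do not, there is an on-policy problem on which all agents diverge almost surely, for every nonincreasing, nonsummable step-size sequence in $(0,1]$. The links in this problem depend only on the clock and on one agent's state.

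The positive half follows from a finite-time bound whose step-size condition does not involve connectivity. Two-state examples show that its dependence on the weights is of the right order. With arbitrary stochastic weights, $\Theta(\log N)$ local updates are necessary and sufficient for stability at small step sizes. With doubly stochastic weights, $K=1$ and correlated trajectories, the critical step size is proportional to the self-weight.

**Index Terms:** MARL, state-dependent communication, policy evaluation, TD learning, local updates, stability

## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), a team can evaluate a policy by alternating local TD updates with consensus updates. Crespo and Enyioha [1] analyze this scheme for agents that observe a common state and communicate over a $B$-connected time-varying network. They assume doubly stochastic weights with positive entries at least $\eta$, and they require the step size $\beta$ to make $\beta K$ exponentially small in $(N-1)B$. Their experiments relax double stochasticity.

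Links often change because the agents move, so the graph is a function of the same states that the agents learn from. This matters for TD learning, whose stability rests on weighting transitions by the on-policy distribution [3], [4]. Every agent may sample on-policy while the network gives some samples more influence than others. We ask which weights preserve stability when links can depend on the data.

The main contribution is a necessary and sufficient condition for finite families of weights: the matrices must have a common stationary vector (Theorem 1). An arbitrarily small violation causes divergence on some problem, and reducing the step size does not help. This divergence requires that agents observe different states.

We also prove an error bound for arbitrary data-dependent stochastic weights, which covers the common-state model of [1] as a special case (Theorem 2). For a fixed problem, it shows that sufficiently many local updates restore stability at small step sizes. Local updates can therefore be necessary for stability, in addition to saving communication.

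Section II reviews related work, and Section III sets up the problem. Section IV contains the main results, and Section V gives matching examples. The lemmas are proved in the Appendix.

## II. Related Work

Linear TD learning converges under on-policy sampling in the discounted [3] and average-reward [4] settings. It can diverge off-policy [3], [14].

Consensus-based versions with a common state are studied in [5], [6], and with local updates in [1], [2]. Lin, Gupta and Liu [7] allow a prescribed sequence of row-stochastic matrices, again with one common trajectory. Directed networks are also treated in [8]. Agent-specific Markov data are covered in [9], [10], with doubly stochastic weights that do not depend on the data.

Without double stochasticity, consensus methods can converge to an unintended limit [7], [11]. Time variation can also remove the linear speedup of push-pull methods [12]. Our negative result concerns the loss of stability itself. State-dependent communication has been analyzed for convex optimization with doubly stochastic weights [13], and network-independent step sizes are known for gradient methods on fixed graphs [15]. We know of no earlier characterization of the weights under which on-policy TD tolerates data-dependent links.

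Several of our tools are standard: Poisson-equation corrections [16], higher-moment Lyapunov functions [17], convex comparison functions for consensus [18], and absolute probability sequences [19], which were used for TD in [7]. The error floor in Section V is a selection bias of the kind studied in [20].

## III. MARL Policy Evaluation Problem

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$ is the $\ell_1$-norm. A stochastic matrix has nonnegative entries and unit row sums. Its graph has an arc from $j$ to $i$ when entry $(i,j)$ is positive. Local step $k$ of round $l$ occurs at time $t=lK+k$.

### A. Multi-Agent Reinforcement Learning Setting

A fixed policy induces a transition matrix $P$ on a finite set $\mathcal S$. Each of $N\ge2$ agents observes states $s^i_t$ and rewards $r^i_{t+1}$. The history of the whole system up to time $t$ is $\mathcal F_t$. The trajectories may be independent, correlated or identical. Identical trajectories give the setting of [1], [2].

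### B. Problem

The agents approximate the value function by $\phi(s)^\top w$, with $w\in\mathbb R^n$, using the algorithm of [1], [2].

**Algorithm 1: TD learning with local and consensus updates**

*Input:* $\beta\in(0,1]$, $K\ge1$, and deterministic $w^i_{0,0}$ and $\mu^i_0\in[-r_{\max},r_{\max}]$.

In each round $l=0,1,\dots$, every agent $i$ does the following.

1. For $k=0,\dots,K-1$ and $t=lK+k$, set
$$\begin{aligned}
\delta^i_t&=r^i_{t+1}-\mu^i_t+\big(\phi(s^i_{t+1})-\phi(s^i_t)\big)^\top w^i_{l,k},\\
w^i_{l,k+1}&=w^i_{l,k}+\beta\,\delta^i_t\,\phi(s^i_t),\\
\mu^i_{t+1}&=(1-\beta)\mu^i_t+\beta r^i_{t+1}.
\end{aligned}$$
2. Set $w^i_{l+1,0}=\sum_jA_{ij}(l)\,w^j_{l,K}$.

*1) Definitions and Assumptions:*

**Definition 1.** A sequence $A(l)$ is *$B$-connected* if the union of the graphs of any $B$ consecutive matrices is strongly connected.

**Definition 2.** A family $\mathcal W$ of $N\times N$ stochastic matrices is *admissible* if it is finite, all diagonal entries are positive, and the union of its graphs is strongly connected. It is *balanced* if some probability vector $\nu$ satisfies $\nu^\top A=\nu^\top$ for all $A\in\mathcal W$.

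For an admissible family, such a $\nu$ is positive, because the average of the matrices is irreducible.

**Definition 3.** A sequence $A(l)$ has *self-weight* $\eta\ge0$ and *imbalance* $\Lambda\ge1$, relative to a fixed positive probability vector $\nu$, if surely
$$A_{jj}(l)\ge\eta,\qquad \sum_i\nu_iA_{ij}(l)\le\Lambda\nu_j\qquad\text{for all }j,l.$$

With uniform $\nu$, one may always take $\Lambda=N$. For doubly stochastic weights one may take $\Lambda=1$.

**Assumption 1.** $P$ is irreducible and aperiodic with stationary distribution $d$, and $\mathbb P(s^i_{t+1}=s'\mid\mathcal F_t)=P(s^i_t,s')$.

**Assumption 2.** $|r^i_{t+1}|\le r_{\max}$ and $\mathbb E[r^i_{t+1}\mid\mathcal F_t]=\bar r^i(s^i_t)$.

**Assumption 3.** $\|\phi(s)\|\le1$, and $\phi(\cdot)^\top u$ is nonconstant for every $u\ne0$.

**Assumption 4.** $A(l)$ is stochastic and $\mathcal F_{(l+1)K}$-measurable.

Assumption 1 says that every agent samples on-policy. Assumption 4 lets the links depend on everything that has happened so far.

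Let $\Psi=\mathbb E[\phi(s)(\phi(s')-\phi(s))^\top]$ for a stationary transition $(s,s')$. Assumptions 1 and 3 give an $\omega\in(0,1]$ such that
$$x^\top\Psi x=-\tfrac12\,\mathbb E\big[(x^\top\phi(s')-x^\top\phi(s))^2\big]\le-\omega\|x\|^2 .$$
Define
$$J^i=\sum_sd(s)\bar r^i(s),\qquad w^{i\star}=-\Psi^{-1}\sum_sd(s)\phi(s)\big(\bar r^i(s)-J^i\big).$$
The team's target is $w^\star=\frac1N\sum_iw^{i\star}$. Its heterogeneity is $\zeta=\max_i\|w^{i\star}-w^\star\|$, which is at most $4r_{\max}/\omega$.

## IV. Main Result and Convergence Analysis

**Theorem 1.** *Let $\mathcal W$ be admissible and let $K\ge1$.*

*(i) Suppose $\mathcal W$ is balanced, with smallest diagonal entry $\eta$. Under Assumptions 1–4 there is $c>0$, depending only on $(P,\phi,r_{\max})$, such that every $\beta\le c\eta$ and every switching rule with $A(l)\in\mathcal W$ give*
$$\sup_L\mathbb E\|w^i_{L,0}\|^2<\infty\qquad\text{for all }i.$$

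*(ii) Suppose $\mathcal W$ is not balanced. Then there are a problem and a switching rule $A(l)\in\mathcal W$, satisfying Assumptions 1–4, with the following properties.*

- *The trajectories are independent, $n=1$, and all rewards are zero.*
- *$A(l)$ is determined by $l$ and one agent's state at the start of round $l$. The sequence is surely $B$-connected for a fixed $B$.*
- *Start from $w^i_{0,0}=1$ and $\mu^i_0=0$, and use any nonincreasing step sizes $\beta_t\in(0,1]$. For a constant $c>0$ and an almost surely positive random variable $Z$,*
$$w^i_{L,0}\ge Z\exp\Big(c\sum_{t<KL}\beta_t\Big)\qquad\text{for all }i,L. \tag{1}$$

**Remark 1.** Suppose each agent averages equally over itself and its neighbors in a connected undirected graph. The stationary vector is then proportional to degree plus one. Part (ii) therefore applies to three agents switching between a path and a triangle. It also applies to unbalanced families arbitrarily close to doubly stochastic.

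**Remark 2.** Part (ii) has no analogue for least-squares gradient steps, whose linear parts $I-\beta\phi\phi^\top$ are nonexpansive. It also needs distinct observations. With a common trajectory, zero rewards and $\mu^i_0=0$, local and consensus updates commute. Each iterate is then a convex combination of isolated learners.

**Theorem 2.** *Let Assumptions 1–4 hold, with self-weight $\eta$ and imbalance $\Lambda$ relative to $\nu$. Put*
$$\gamma=\beta+\Big(\beta+\frac1K\Big)\ln\Lambda,\qquad \Gamma=\gamma+\min\Big\{\frac{\gamma}{\eta K},\frac1{K^2}\Big\},$$
*where the minimum is $1/K^2$ if $\eta=0$. Let $R=1+\max_i\|w^i_{0,0}-w^\star\|$. There are $c,C>0$, depending only on $(P,\phi,r_{\max})$, such that the following hold whenever $\Gamma\le c$.*

*(a) For every $L$,*
$$\sum_i\nu_i\,\mathbb E\|w^i_{L,0}-w^\star\|^2\le C\big(R^2e^{-c\beta KL}+\Gamma+\zeta^2\big). \tag{2}$$

*(b) Suppose also that the sequence is surely $B$-connected and doubly stochastic, with all positive entries at least $\eta>0$. Take $\nu$ uniform and $\Lambda=1$. Then (2) holds with $\zeta$ replaced by*
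$$\zeta\min\{1,\ \beta KBN^2\ln(2N)/\eta\}.$$

**Remark 3.** In part (b), $\beta\le c'\min\{1,\eta K\}$ suffices, with $c'$ independent of $N$ and $B$. The limiting error tends to zero with $\beta$. For arbitrary stochastic weights, part (a) applies once $K\ge C'\ln(2N)$ and $\beta\le c'/\ln(2N)$. If also $\zeta=0$ and $\beta\le1/K$, the limiting error is $O(\ln N/K)$. This agrees with Theorem 1(ii), where the problem is chosen after $K$.

### A. Proof of Theorem 1

Part (i) follows from Theorem 2 with $\Lambda=1$, since then $\Gamma\le2\beta/\eta$.

For part (ii), the idea is as follows. A scalar TD iterate grows while a positive feature rises and shrinks while it falls. Around a slow loop, the two effects almost cancel. An unbalanced network can give an agent more influence during the rise than during the fall.

**Lemma 1.** *Every $B$-connected sequence in an admissible family has probability vectors $v_l$, given by a fixed function of $(A(l),A(l+1),\dots)$, such that $v_l^\top=v_{l+1}^\top A(l)$. If two such sequences agree in rounds $l,\dots,l+j-1$, then $\|v_l-v_l'\|_1\le C\lambda^j$. Here $C$ and $\lambda<1$ depend only on $\mathcal W$ and $B$.*

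Call $v_l$ the *influence vector*. A *schedule* is a periodic sequence in $\mathcal W$ that uses every member. Its influence vectors are periodic, and we denote their mean over a period by $\bar v$.

**Lemma 2.** *If $\mathcal W$ is admissible and not balanced, there are two schedules with different mean influence vectors.*

Call these schedules $A^+(l)$ and $A^-(l)$, and let $b$ be a common period. Relabel the agents so that $\Delta_0=\bar v^+(1)-\bar v^-(1)>0$.

Take $M\ge\max\{3,Kb\}$ and $\mathcal S=\mathbb Z/2M\mathbb Z$. From $s\ne0$, the chain moves to $s+1$. From $0$, it stays or moves to $1$ with equal probability. The agents start at $0$ and move independently. Set
$$\phi(s)=\frac{\min\{s,2M-s\}}M,\qquad A(l)=\begin{cases}A^+(l),&0\le s^1_{lK}<M,\\ A^-(l),&M\le s^1_{lK}<2M.\end{cases}$$
Each schedule is followed for at least $b$ consecutive rounds at a time. Any $2b$ consecutive rounds thus contain a full period of one schedule, so the sequence is $2b$-connected. Its influence vectors $v_l$ depend only on the trajectory of agent 1.

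With zero rewards, $\mu^i_t=0$, and a local update multiplies $w^i$ by $1+\beta_t\alpha(s^i_t)$, where
$$\alpha(s)=\begin{cases}s/M^2,&0\le s<M,\\-(2M-s)/M^2,&M\le s<2M.\end{cases}$$
These multipliers are at least $1/2$, so all iterates are positive. Put
$$f=\alpha-\alpha^2,\qquad Y_t=\sum_iv_{\lfloor t/K\rfloor}(i)\,f(s^i_t).$$

**Lemma 3.** *For sufficiently large $M$, there is $c>0$ such that $\liminf_T\frac1T\sum_{t<T}Y_t\ge2c$ almost surely.*

Let $F_{l,k}=\sum_iv_l(i)\ln w^i_{l,k}$. Concavity of the logarithm and $v_l^\top=v_{l+1}^\top A(l)$ give $F_{l+1,0}\ge F_{l,K}$. Also,
$$\ln(1+\beta u)\ge\beta(u-u^2)\qquad\text{for }0<\beta\le1,\ |u|\le\tfrac12. \tag{3}$$
Hence $F_{L,0}\ge\sum_{t<KL}\beta_tY_t$.

By Lemma 3, all partial sums of $Y_t-c$ are at least $-Z_0$, for some almost surely finite $Z_0\ge0$. Since $\beta_t$ is nonincreasing and at most one, summation by parts gives
$$\max_i\ln w^i_{L,0}\ge F_{L,0}\ge c\sum_{t<KL}\beta_t-Z_0 .$$

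Let $\eta_0$ be the least positive entry in $\mathcal W$. A product of $j=2bN$ consecutive weight matrices has all entries at least $\eta_0^j$ (Appendix A). Therefore
$$\min_iw^i_{L+j,0}\ge(\eta_02^{-K})^j\max_iw^i_{L,0}.$$
Absorbing constants and the first $j$ rounds into $Z$ proves (1). ∎

### B. Proof of Theorem 2

We use a Lyapunov function with a state-dependent correction. A consensus update moves parameters between agents in different states, which disturbs this correction. The self-weight pays for the disturbance, and a high moment absorbs the imbalance.

Fix $p\ge2$ and $a\in(0,1]$. For a vector $x$, write $z=(\sqrt a,x)$ and $\xi(z)=\|z\|^{p/2-1}z$. Let
$$\tau=\max\Big\{1,\ \max_s\sum_{k\ge0}\|P^k(s,\cdot)-d\|_1\Big\}.$$

**Lemma 4 (local update).** *Let $x_+=x+\beta(Hx+g+e)$, where $x$ is $\mathcal F_t$-measurable and $\|H\|,\|g\|,\|e\|\le G$. Assume that:*

- *the conditional means of $H$ and $g$ given $\mathcal F_t$ are fixed functions $H(s^i_t)$ and $g(s^i_t)$;*
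- *their averages under $d$ satisfy $u^\top\bar Hu\le-\omega\|u\|^2$ for all $u$, and $\bar g=0$;*
- *$\|e\|\le\bar e$ for an $\mathcal F_t$-measurable $\bar e$.*

*Suppose $\theta:=3G\tau p\beta/\sqrt a\le1/2$. Then there are deterministic symmetric matrices $Q(s)$, independent of $t$ and with $\|Q(s)\|\le\theta$, such that $U(z,s)=\xi(z)^\top(I+Q(s))\xi(z)$ satisfies*
$$\begin{aligned}\mathbb E[U(z_+,s^i_{t+1})\mid\mathcal F_t]\le{}&U(z,s^i_t)-\frac{p\beta\omega}2\big(\|z\|^p-(2a)^{p/2}\big)\\&+p\beta\|z\|^{p-1}\bar e+3\theta^2\|z\|^p .\end{aligned}$$

**Lemma 5 (consensus update).** *Let $A$ be stochastic with self-weight $\eta$ and imbalance $\Lambda$ relative to $\nu$. Let $z_i^+=\sum_jA_{ij}z_j$, and let $Q_i$ be symmetric with $\|Q_i\|\le\theta\le1/2$. Then*
$$\sum_i\nu_i\,\xi(z_i^+)^\top(I+Q_i)\xi(z_i^+)\le e^{\chi}\sum_i\nu_i\,\xi(z_i)^\top(I+Q_i)\xi(z_i),$$
*where $\chi=2\ln\Lambda+\min\{4\theta^2/\eta,\,3\theta\}$.*

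Lemma 5 is deterministic, so it applies to data-dependent weights.

*Proof of (a).* Put $x^i=w^i-w^\star$ and $h^i=\Psi(w^\star-w^{i\star})$. Then $\|h^i\|\le2\zeta$ and $\sum_ih^i=0$. A local update has the form in Lemma 4, with
$$\begin{aligned}
H&=\phi(s^i_t)\big(\phi(s^i_{t+1})-\phi(s^i_t)\big)^\top,\\
g&=Hw^\star+\phi(s^i_t)(r^i_{t+1}-J^i)-h^i,\\
e&=h^i-\phi(s^i_t)(\mu^i_t-J^i).
\end{aligned}$$
Let $\kappa=8/\omega$. The scalar $\tilde x^i=\kappa(\mu^i-J^i)$ also evolves in this form, with $H=-1$, $g=\kappa(r^i_{t+1}-J^i)$ and $e=0$. Since $|\mu^i_t|\le r_{\max}$, one constant $G=G(\omega,r_{\max})$ serves both recursions.

Write $z^i,\tilde z^i$ for the augmented vectors and $U^i,\tilde U^i$ for the two Lyapunov functions. Set
$$X=\sum_i\nu_i\big(\|z^i\|^p+\|\tilde z^i\|^p\big),\qquad V=\sum_i\nu_i(U^i+\tilde U^i).$$
When $\theta\le1/2$, we have $X/2\le V\le3X/2$.

Choose
$$p=2+\ln\Lambda+\frac{96\ln\Lambda}{\omega\beta K},\qquad a=C_0\Gamma,\qquad\rho=\frac{p\beta\omega}{12}.$$
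Then $p\beta\le96\gamma/\omega$, so
$$\theta^2\le p\beta\,\frac{864\,G^2\tau^2\gamma}{\omega C_0\Gamma}.$$
For $C_0$ large in terms of $G,\tau,\omega$, it follows that
$$\theta^2\le\frac{p\beta\omega}{24},\qquad\min\Big\{\frac{4\theta^2}\eta,\,3\theta\Big\}\le\frac{\rho K}4. \tag{4}$$
For the second inequality, use the first term if $\Gamma\ge\gamma/(\eta K)$. Otherwise $\Gamma\ge K^{-2}$, and $3\theta\le9G\tau p\beta K/\sqrt{C_0}$.

Take $c$ small enough that $\Gamma\le c$ implies $a\le1$ and $p\beta\le1$. Then $\theta\le1/2$ and $\rho\le1$. The choice of $p$ and (4) give
$$\chi\le\rho K/2,\qquad\chi\le2p. \tag{5}$$

For $x^i$, we may take $\bar e=(2\kappa\zeta+\|\tilde z^i\|)/\kappa$. The inequality $u^{p-1}v\le u^p+v^p$ yields
$$\|z^i\|^{p-1}\bar e\le\frac\omega4\big(\|z^i\|^p+\|\tilde z^i\|^p\big)+\frac\omega8(2\kappa\zeta)^p .$$
Let $D=(2a)^{p/2}+(2\kappa\zeta)^p$. Summing Lemma 4 over both recursions and all agents, and using (4), shows that a local step satisfies
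$$\mathbb E[V_+\mid\mathcal F_t]\le V-\frac{p\beta\omega}8X+p\beta\omega D\le(1-\rho)V+12\rho D .$$

A consensus update preserves the coordinate $\sqrt a$ and leaves $\tilde U^i\ge0$ unchanged. By Lemma 5 and (5), the value $V_l$ at the start of round $l$ obeys
$$\mathbb EV_{l+1}\le e^{-\rho K/2}\,\mathbb EV_l+12e^{2p}D\min\{1,\rho K\}.$$
Since $\min\{1,u\}\le3(1-e^{-u/2})$ for $u\ge0$,
$$\mathbb EV_L\le e^{-\rho KL/2}\,\mathbb EV_0+36e^{2p}D,\qquad V_0\le3(CR)^p .$$
By Jensen's inequality, the left side of (2) is at most $(2\mathbb EV_L)^{2/p}$. Subadditivity of $u\mapsto u^{2/p}$ now proves (2).

*Proof of (b).* Let $\Theta=\beta KBN^2\ln(2N)/\eta$. By (a), we may assume $\Theta\le1$.

Start auxiliary vectors $q^i$ at zero. Add $\beta h^i$ at each local step, and apply $A(l)$ at each consensus step.

We use the following result of [21]. Under the hypotheses of (b), a product of $j$ consecutive weight matrices multiplies the squared norm of any zero-sum vector by at most $(1-\eta/(2N^2))^{\lfloor j/B\rfloor}$. Applied to $(h^i)_i$, such a product leaves each agent with a vector of norm at most
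$$2\zeta\min\big\{1,\ \sqrt N\,e^{-\eta\lfloor j/B\rfloor/(4N^2)}\big\}.$$
Multiplying by $\beta K$ and summing over $j\ge0$ gives $\|q^i\|\le C\zeta\Theta$ surely, at all times.

Now repeat the proof of (a) with $x^i=w^i-w^\star-q^i$. The only change is that $Hq^i$ replaces $h^i$ in $e$, so $C\zeta\Theta$ replaces $\zeta$. Finally, $\|w^i-w^\star\|^2\le2\|x^i\|^2+2\|q^i\|^2$. ∎

## V. Examples and Tightness

We test Theorem 2 against three explicit examples. In Problem I, the states are i.i.d. uniform on $\{0,1\}$, with $\phi(0)=1/2$, $\phi(1)=1$, zero rewards and $w^i_{0,0}=1$. In Problem II, the states are i.i.d. uniform on $\{-1,1\}$, with $\phi(s)=s$ and $w^i_{0,0}=0$. Its rewards are independent uniform signs, independent of the states. In both problems, $\mu^i_0=0$, $w^\star=0$ and $\zeta=0$.

**Theorem 3.** *Each of the following holds for some $1$-connected sequence with undirected graphs and positive diagonals that satisfies Assumption 4.*

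*(a) In Problem I with independent trajectories, let $N\ge2^{K+1}\ln(16K)$. All agents diverge almost surely, for every $\beta\in(0,1]$.*

*(b) In Problem I with suitably coupled trajectories, let $K=1$, $N=2m$ and $11/m\le\beta\le1$. All agents diverge almost surely, although the matrices are symmetric and all their positive entries equal $\eta=1/(m+1)$.*

*(c) In Problem II with one common trajectory, for every $K$, $N\ge2$ and $\beta\in(0,1]$,*
$$\liminf_L\mathbb E|w^i_{L,0}|^2\ge\frac1{1024}\min\Big\{1,\frac{\lfloor\log_2N\rfloor}K\Big\}.$$

These match, up to constants, the condition $K\gtrsim\ln N$, the condition $\beta\lesssim\eta$ at $K=1$, and the error $\ln N/K$ in Remark 3. The matrices in (b) are the usual Metropolis weights. Replacing each $A$ by $(I+A)/2$ makes that example stable for $\beta\le c$, uniformly in $N$.

*Proof of (a).* Call an agent *lucky* in a round if its $K+1$ states are $0,\dots,0,1$. Put $\varepsilon=1/(16K)$. A lucky agent exists with probability at least $1-\exp(-N2^{-K-1})\ge1-\varepsilon$.

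Select the first lucky agent, or agent 1 if there is none. Let every row of $A(l)$ place weight $1-\varepsilon$ on the selected agent and spread the remaining $\varepsilon$ uniformly. All agents then agree after each round.

By (3), the logarithmic gain is at least $3\beta/16$ for a transition $0\to1$, at least $-3\beta/4$ for $1\to0$, and zero otherwise. Let $I_l=1-\varepsilon$ if a lucky agent exists, and $I_l=0$ otherwise. By concavity, the logarithm of the common iterate increases in round $l$ by at least
$$\beta\Big(\frac3{16}I_l-\frac{3K}4(1-I_l)\Big).$$
Since $\mathbb EI_l\ge1-2\varepsilon$, this has mean at least $9\beta/128$. The $I_l$ are stationary and one-dependent, so the strong law gives divergence.

*Proof of (b).* Split the agents into two groups of size $m$. One group observes $\sigma_t$ and the other observes $1-\sigma_t$, where the $\sigma_t$ are i.i.d. uniform on $\{0,1\}$.

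If $\sigma_{t+1}\ne\sigma_t$, use the complete bipartite graph between the groups. Otherwise, use a clique on each group together with a perfect matching between them. Both graphs are connected and $m$-regular. Give every edge and self-loop weight $1/(m+1)$.

Iterates stay positive and equal within each group. Let $u_t$ be the iterate of the group currently in state $0$. In both cases,
$$u_{t+1}\ge\frac m{m+1}\Big(1+\frac\beta4\mathbf 1\{\sigma_{t+1}\ne\sigma_t\}\Big)u_t .$$
Hence $\liminf_t t^{-1}\ln u_t\ge3\beta/32-1/m>0$ almost surely. At time $t+1$, the other group holds at least $u_t/(m+1)$.

*Proof of (c).* The signs $X^i_t=r^i_{t+1}s_t$ and $\sigma_t=s_ts_{t+1}$ are mutually independent and uniform. In each round, select the first agent maximizing $S^i$, the sum of its $K$ signs $X^i_t$. Let every row place weight $1/2$ on that agent and spread $1/2$ uniformly.

The local update is
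$$w^i\leftarrow(1-\beta+\beta\sigma_t)w^i+\beta X^i_t-\beta\mu^i_ts_t .$$
Condition on all the $X$'s, which fixes the network. The term $\mu^i_ts_t$ is a linear combination of the products $X^i_k\sigma_k\cdots\sigma_{t-1}$ with $k<t$, so it has conditional mean zero. Also, $\sigma_t$ is independent of the current iterate. The conditional means therefore follow $w^i\leftarrow(1-\beta)w^i+\beta X^i_t$.

Write $S^*=\max_iS^i$. By symmetry, each sign of the selected agent has mean $\mathbb ES^*/K$. Consequently,
$$\lim_L\mathbb Ew^i_{L,0}=\frac{\mathbb ES^*}{2K}.$$

Let $j=\min\{K,\lfloor\log_2N\rfloor\}$, and split the round into $j$ blocks of length at least $K/(2j)$. With probability at least $1-(1-2^{-j})^N\ge1/2$, some agent has all block sums nonnegative. A sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. Thus each block sum of the first such agent has conditional mean at least $\frac14\sqrt{K/j}$. This gives $\mathbb E(S^*)^+\ge\sqrt{jK}/8$. Moreover,
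$$\mathbb E(S^*)^-=\int_0^\infty\mathbb P(S^1<-u)^N\,du\le\tfrac12\mathbb E(S^1)^-\le\tfrac12\mathbb E(S^*)^+ .$$
So $\mathbb ES^*\ge\sqrt{jK}/16$, and Jensen's inequality completes the proof. ∎

## VI. Concluding Remarks

When links depend on the data, on-policy sampling by every agent does not guarantee stable distributed TD learning. For admissible families of weights, a common stationary vector is exactly the condition for small-step stability on all problems and under all switching rules. For a fixed problem, logarithmically many local updates can replace that condition, although with unbalanced weights they need not recover the team's target.

The examples establish orders of magnitude in the network parameters. We have not determined the optimal dependence on the mixing time or on the conditioning of the features.

## Appendix

### A. Proof of Lemma 1

Fix a column of $A(l+j-1)\cdots A(l)$. As $j$ increases, its support never shrinks, because the diagonals are positive. The support grows in every $B$ rounds until it is full. Thus every product of $NB$ consecutive matrices has all entries at least $\eta_0^{NB}$.

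Such a product contracts the $\ell_1$-distance between probability row vectors by a factor of at most $1-\eta_0^{NB}$. For probability vectors $u,u'$, it follows that
$$\|(u-u')^\top A(l+j-1)\cdots A(l)\|_1\le2(1-\eta_0^{NB})^{\lfloor j/(NB)\rfloor}.$$
Hence $u^\top A(l+j-1)\cdots A(l)$ is Cauchy in $j$, and its limit $v_l^\top$ does not depend on $u$. The identity $v_l^\top=v_{l+1}^\top A(l)$ follows. For the last claim, take $u=v_{l+j}$ and $u'=v'_{l+j}$. ∎

### B. Proof of Lemma 2

Suppose all schedules have the same mean influence $\bar v$, and fix $W\in\mathcal W$. Consider the schedule whose period lists every member once and then repeats $W$ another $m$ times. Summing over a period gives
$$(m+|\mathcal W|)(\bar v^\top W-\bar v^\top)=\sum_lv_{l+1}^\top\big(W-A(l)\big).$$
The right side has $\ell_1$-norm at most $2|\mathcal W|$. Letting $m\to\infty$ gives $\bar v^\top W=\bar v^\top$. Since $W$ was arbitrary, $\mathcal W$ is balanced. ∎

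### C. Proof of Lemma 3

Constants in $O(1/M)$ may depend on $K$ and the two schedules, but not on $M$. We use
$$|\alpha|\le\frac1M,\qquad\sum_{s<M}\alpha(s)=\frac12-\frac1{2M},\qquad\sum_{s\ge M}\alpha(s)=-\frac12-\frac1{2M},$$
and $\sum_s\alpha(s)^2\le2/M$.

*Agent 1.* Consider one lap. Time spent at $0$ contributes nothing. The ascent visits $1,\dots,M-1$ at consecutive times.

At most $K$ of these times lie in a round that began before the ascent. For each of the others, count the consecutive rounds, starting with the current one, that follow $A^+$. Each count $j$ occurs for at most $K$ times. By Lemma 1, replacing $v_l$ by $v_l^+$ in the ascent's sum $\sum_t v_{\lfloor t/K\rfloor}(1)\alpha(s^1_t)$ changes it by at most
$$\frac KM\Big(1+\sum_{j\ge1}C\lambda^j\Big)=O(1/M).$$

The sequence $v^+_{\lfloor t/K\rfloor}(1)-\bar v^+(1)$ has period $Kb$ and mean zero. Its sums over intervals are therefore bounded by $Kb$. Since $\alpha$ is monotone during the ascent, summation by parts allows us to replace $v^+_l(1)$ by $\bar v^+(1)$ at a further cost of $O(1/M)$.

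The ascent thus contributes $\bar v^+(1)/2+O(1/M)$. By the same argument, the descent contributes $-\bar v^-(1)/2+O(1/M)$. Including the $\alpha^2$ terms, each lap contributes at least $\Delta_0/2-C_1/M$ to $\sum_tY_t$. Lap lengths are i.i.d. with mean $2M+1$. The lower limit of agent 1's average contribution is therefore at least
$$\frac{\Delta_0/2-C_1/M}{2M+1}\qquad\text{almost surely}.$$

*Agents $i\ne1$.* The stationary mean of $f$ is
$$\bar f=\frac{\sum_sf(s)}{2M+1}\in\Big[-\frac3{M(2M+1)},\,0\Big].$$
Condition on agent 1's trajectory. The coefficients $v_l(i)\in[0,1]$ become deterministic, and the law of $s^i$ is unchanged. By geometric mixing, for fixed $M$ the average
$$\frac1T\sum_{t<T}v_{\lfloor t/K\rfloor}(i)\big(f(s^i_t)-\bar f\big)$$
has second moment $O(1/T)$. It tends to zero almost surely along square values of $T$, by Chebyshev's inequality and the Borel–Cantelli lemma. Boundedness of the summands extends this to all $T$. The lower limit of agent $i$'s average contribution is thus at least $\bar f$.

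Adding the contributions gives
$$\liminf_T\frac1T\sum_{t<T}Y_t\ge\frac{\Delta_0/2-(C_1+3N)/M}{2M+1},$$
which is positive for large $M$. ∎

### D. Proof of Lemma 4

Let
$$T(s)=\begin{bmatrix}0&g(s)^\top/(2\sqrt a)\\ g(s)/(2\sqrt a)&(H(s)+H(s)^\top)/2\end{bmatrix}.$$
Then $z^\top T(s)z=x^\top(H(s)x+g(s))$ and $\|T(s)\|\le2G/\sqrt a$. Its stationary average satisfies $z^\top\bar Tz\le-\omega\|x\|^2$. Define
$$Q(s)=p\beta\sum_{k\ge0}\sum_{s'}\big(P^k(s,s')-d(s')\big)T(s').$$
Then $\|Q(s)\|\le\theta$ and
$$\sum_{s'}P(s,s')Q(s')-Q(s)=p\beta\big(\bar T-T(s)\big). \tag{6}$$

The increment $\Delta=z_+-z$ satisfies $\|\Delta\|\le\beta G(\|x\|+2)\le\theta\|z\|/p$. The Hessian of $\|z\|^p$ has norm at most $p^2\|z\|^{p-2}$, and $(1+\theta/p)^p\le2$. Taylor's theorem gives
$$\|z_+\|^p\le\|z\|^p+p\|z\|^{p-2}z^\top\Delta+\theta^2\|z\|^p .$$
For every $s'$, the gradient of $\|z\|^{p-2}z^\top Q(s')z$ has norm at most $p\theta\|z\|^{p-1}$. This function therefore changes by at most $2\theta^2\|z\|^p$ between $z$ and $z_+$.

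Take conditional expectations and use (6). The expected change in $U$ is at most
$$p\beta\|z\|^{p-2}\big(-\omega\|x\|^2+\|x\|\bar e\big)+3\theta^2\|z\|^p .$$
Finally, considering separately $\|z\|^2\ge2a$ and $\|z\|^2<2a$ gives
$$\|z\|^{p-2}\|x\|^2=\|z\|^p-a\|z\|^{p-2}\ge\tfrac12\big(\|z\|^p-(2a)^{p/2}\big).$$
Together with $\|x\|\le\|z\|$, this proves the lemma. ∎

### E. Proof of Lemma 5

Let $\mathcal D(z,y)=\|z\|^p-\|y\|^p-p\|y\|^{p-2}y^\top(z-y)$, which is nonnegative by convexity. We first show that
$$\mathcal D(z,y)\ge\tfrac12\|\xi(z)-\xi(y)\|^2. \tag{7}$$
Fix $u=\|z\|$ and $v=\|y\|$. Both sides are affine in the cosine of the angle between $z$ and $y$, so it suffices to check the cosines $\pm1$.

At $-1$, we have $\mathcal D\ge u^p+v^p\ge\frac12(u^{p/2}+v^{p/2})^2$. At $+1$, the weighted arithmetic–geometric mean inequality gives
$$\mathcal D-(u^{p/2}-v^{p/2})^2=(p-2)v^p+2(uv)^{p/2}-puv^{p-1}\ge0 .$$
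This proves (7).

Since $z_i^+=\sum_jA_{ij}z_j$,
$$\sum_jA_{ij}\|z_j\|^p-\|z_i^+\|^p=\sum_jA_{ij}\mathcal D(z_j,z_i^+)\ge\frac\eta2\|\xi(z_i)-\xi(z_i^+)\|^2 .$$
Write $\xi=(\xi(z_i))_i$ and $\xi^+=(\xi(z^+_i))_i$, and let $\|\cdot\|_\nu$ be the $\nu$-weighted Euclidean norm. Summing with weights $\nu_i$ gives
$$\|\xi^+\|_\nu^2+\frac\eta2\|\xi^+-\xi\|_\nu^2\le\Lambda\|\xi\|_\nu^2. \tag{8}$$

Let $V$ and $V^+$ be the sums in the lemma before and after the update. From (8),
$$V^+\le\Lambda\frac{1+\theta}{1-\theta}V\le\Lambda e^{3\theta}V .$$

Now suppose $\eta>0$. The terms containing $Q_i$ change by at most
$$\theta\|\xi^+-\xi\|_\nu\|\xi^++\xi\|_\nu\le\frac\eta2\|\xi^+-\xi\|_\nu^2+\frac{2\theta^2\Lambda}\eta\|\xi\|_\nu^2 ,$$
where we used $\|\xi^++\xi\|_\nu\le2\sqrt\Lambda\|\xi\|_\nu$. Put $\Lambda'=\Lambda(1+2\theta^2/\eta)$. By (8) and $\|\xi\|_\nu^2\le2V$,
$$V^+\le V+(\Lambda'-1)\|\xi\|_\nu^2\le(2\Lambda'-1)V\le\Lambda'^2V\le\Lambda^2e^{4\theta^2/\eta}V .$$
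Taking the smaller of the two bounds completes the proof. ∎
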